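# Proximal gradient algorithm with a mismatched adjoint refined on the fly

Claude

*Autonomous unpublished manuscript*

**Abstract.** In tomography, the proximal gradient algorithm is often run with a backprojector $K$ that is not the adjoint of the projector $H$. Existing convergence results restrict this mismatch or require the regularization to compensate for it. We ask whether the projections that the algorithm computes anyway suffice to correct $K$. We make the backprojection exact along the span of the past iterates, which costs memory but no additional evaluation of $H$ or $K$. In Hilbert spaces, for every bounded $K$ and every strongly convex penalty, however small its modulus, the iterates then converge strongly under an explicit step-size bound. When $K-H^*$ is compact, this is the bound of the matched algorithm. The limit minimizes the original objective over the closed span of the iterates, and it solves a matched problem whose projector is within $\|K-H^*\|$ of $H$. In a smaller step-size range, the same holds for the $\ell^1$ penalty in an orthonormal basis, without strong convexity. In that range, and for any convex penalty, the objective gap of the averaged iterates is at most an explicit constant plus $O(1/n)$. No deterministic adjoint-free method can guarantee a smaller constant uniformly over penalties and dimensions. Variants with bounded memory are also analyzed.

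## 1. Introduction

Many imaging problems amount to estimating an element $\overline x$ of a real Hilbert space $\mathcal H$ from data

$$y=H\overline x+b, \tag{1}$$

where $H$ is a bounded linear operator into a real Hilbert space $\mathcal G$ and $b$ is noise. A standard estimate minimizes a penalized least-squares criterion and is computed by the proximal gradient algorithm (PGA) [7]. Each iteration applies $H$ and $H^*$. In computed tomography the backprojector is often discretized separately, so that only a surrogate $K$ for $H^*$ is available.

The resulting loss of convergence was studied for quadratic criteria in [11, 19], and it was remedied in [9] by shifting $KH$. Chouzenoux, Pesquet, Riddell, Savanier and Trousset [5] treated general convex penalties. They proved convergence when $KH+\kappa\,\mathrm{Id}$ is cocoercive, where $\kappa$ is the weight of a quadratic penalty. The limit is an equilibrium, which need not minimize the criterion. The hypothesis can be costly: to enforce it in the first experiment of [5], $\kappa$ is raised from $10^{-2}$ to about $1.6$ and the step-size is divided by about $160$.

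Other splitting methods were analyzed later [6, 15, 16], most recently in a non-monotone setting [17]. These results also need a strong convexity or semimonotonicity condition that accounts for the mismatch. GMRES methods avoid the shift by storing a Krylov basis [14], but they address linear equations.

The framework of [5] allows the backprojector to vary with the iteration, and its conclusion mentions on-the-fly refinement as a perspective. It does not say where the information for such a refinement would come from. This suggests the following question.

*Do the projections $Hx_0,Hx_1,\dots$, which PGA computes anyway, contain enough information to make it converge, whatever the backprojector?*

These projections reveal the component of $H^*s$ in the span of the past iterates, for every $s\in\mathcal G$. We use this component, and take the orthogonal one from $Ks$. The update itself is classical: it is the transpose of Broyden's update [4] in the projected form of Gay and Schnabel [12]. In dimension $N$, the span changes at most $N$ times, which makes convergence easy but says little when $N$ is the number of voxels. Our results do not depend on the dimension. To our knowledge, they are the first convergence guarantees for PGA that place no condition on a bounded backprojector. We establish:

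- strong convergence for every bounded $K$ and every strongly convex penalty, under a step-size bound which is the matched one if $K-H^*$ is compact (Theorem 3.7), together with variational characterizations of the limit and error bounds (Proposition 3.6);
- for smaller step-sizes and without strong convexity, convergence of the objective values if the penalty is bounded below (Theorem 3.9), and of the iterates for the $\ell^1$ penalty (Corollary 4.1);
- for these step-sizes, a nonasymptotic bound on the objective whose limit is optimal in the worst case among deterministic adjoint-free methods (Theorem 3.10 and Proposition 3.11);
- variants with bounded memory, one of which converges linearly when $\kappa>0$ and $K-H^*$ is compact (Theorem 3.13).

Section 2 sets the notation and recalls known results. Section 3 contains the analysis. Section 4 applies it to sparse reconstruction and shows the role of the assumptions. Section 5 concludes.

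## 2. Preliminaries

### 2.1. Notation and mathematical background

Scalar products are denoted by $\langle\cdot\mid\cdot\rangle$, and vector and operator norms by $\|\cdot\|$. The space of bounded linear operators from $\mathcal G$ to $\mathcal H$ is $\mathcal B(\mathcal G,\mathcal H)$. The class of proper lower-semicontinuous convex functions on $\mathcal H$ is $\Gamma_0(\mathcal H)$. For $g\in\Gamma_0(\mathcal H)$ and $\gamma>0$,

$$p=\operatorname{prox}_{\gamma g}(x)\iff (x-p)/\gamma\in\partial g(p). \tag{2}$$

We let $\nu\ge0$ be such that $g-\frac\nu2\|\cdot\|^2$ is convex. Then $\partial g-\nu\,\mathrm{Id}$ is monotone. We refer to [1] for these notions.

The orthogonal projector onto a closed subspace $W$ is $P_W$. The projectors onto a nondecreasing sequence of closed subspaces converge pointwise to the projector onto the closure of their union. If a bounded sequence of operators $(T_n)$ tends to $0$ pointwise and $C$ is compact, then $\|T_nC\|\to0$.

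### 2.2. Proximal gradient algorithm with an adjoint mismatch

Throughout, $g\in\Gamma_0(\mathcal H)$, $\kappa\ge0$, and $K\in\mathcal B(\mathcal G,\mathcal H)$. The function to be minimized is

$$F=f+g,\qquad f(x)=\tfrac12\|Hx-y\|^2+\tfrac\kappa2\|x\|^2. \tag{3}$$

Given $x_0\in\mathcal H$, a step-size $\gamma>0$, and relaxation parameters $\theta_n\in[\underline\theta,1]$ with $\underline\theta>0$, we consider the iteration of [5]:

$$r_n=Hx_n-y,\qquad p_n=\operatorname{prox}_{\gamma g}\big((1-\gamma\kappa)x_n-\gamma K_nr_n\big),\qquad x_{n+1}=x_n+\theta_n(p_n-x_n). \tag{4}$$

If $K_n\equiv H^*$, $\gamma(\|H\|^2+\kappa)<2$, and $F$ has a minimizer, then $(x_n)$ converges weakly to a minimizer [7]. In [5], it is assumed instead that $\sum_n\|K_n-K\|<+\infty$, that $KH+\kappa\,\mathrm{Id}$ is cocoercive with a constant larger than $\gamma/2$, and that a fixed point exists. We will use none of these three assumptions.

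The mismatch is measured by

$$E=K-H^*,\qquad \delta=\|E\|,\qquad \delta_{\mathrm e}=\inf\{\|E-C\| : C\text{ compact}\}\le\delta.$$

For $z\in\mathcal H$ and $t\ge0$, we set

$$\Phi(z,t)=\tfrac12\big(\|Hz-y\|+\delta t\big)^2+\tfrac\kappa2\|z\|^2+g(z),\qquad F_\delta(z)=\Phi(z,\|z\|). \tag{5}$$

Thus $F_\delta$ is a robust least-squares criterion in the sense of [10]. It is the largest value of (3) over all projectors within distance $\delta$ of $H$. Since $\|s\|\le\|Hz-y\|+\|s-(Hz-y)\|$, Young's inequality gives

$$(\forall s\in\mathcal G)\qquad F(z)+\delta t\|s\|-\tfrac12\|s-(Hz-y)\|^2\le\Phi(z,t). \tag{6}$$

## 3. Convergence analysis with a refined backprojector

### 3.1. Refined algorithm

With a closed subspace $W$ of $\mathcal H$ we associate the backprojector

$$K_W=P_WH^*+(\mathrm{Id}-P_W)K=H^*+(\mathrm{Id}-P_W)E. \tag{7}$$

If $(q_i)_{1\le i\le k}$ is an orthonormal basis of $W$, then

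$$K_Ws=Ks+\sum_{i=1}^k\big(\langle Hq_i\mid s\rangle-\langle q_i\mid Ks\rangle\big)q_i, \tag{8}$$

which involves neither $H^*$ nor $K^*$. The *refined algorithm* is (4) with

$$K_n=K_{V_n},\qquad V_n=\operatorname{span}\{x_0,\dots,x_n\}. \tag{9}$$

To run it, one stores the pairs $(q_i,Hq_i)$. Each iterate contributes at most one basis vector. One applies $H$ to this vector and obtains the projection of the iterate by linearity. An iteration therefore uses at most one evaluation of $H$, one of $K$, and one proximity step. Our analysis also allows larger subspaces.

**Assumption 3.1** $(V_n)_{n\in\mathbb N}$ is a nondecreasing sequence of closed subspaces of $\mathcal H$ and, for every $n\in\mathbb N$, $x_n\in V_n$ and $K_n=K_{V_n}$.

**Notation 3.2** We write $P_n=P_{V_n}$ and $\Delta_n=P_{n+1}-P_n$. Under Assumption 3.1, $V$ is the closure of $\bigcup_nV_n$, and

$$P=P_V,\qquad Q_n=P-P_n,\qquad \widetilde H=HP+K^*(\mathrm{Id}-P),$$

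$$\widetilde F(x)=\tfrac12\|\widetilde Hx-y\|^2+\tfrac\kappa2\|x\|^2+g(x).$$

These objects depend on the whole run. They are well defined whether or not $(x_n)$ converges.

### 3.2. Properties of the refined step

**Lemma 3.3** *Under Assumption 3.1, the following hold.*

(i) *$\|\widetilde H-H\|\le\delta$. On $V$, $\widetilde H=H$ and $\widetilde F=F$.*

(ii) *$K_n=\widetilde H^*+Q_nE$, $Q_nx_n=0$, and $Q_n\to0$ pointwise.*

(iii) *$\limsup_n\|P_{n+1}K_n\|\le\|H\|+\delta_{\mathrm e}$.*

*Proof:* (i) and (ii) follow from $\widetilde H=H+E^*(\mathrm{Id}-P)$, from (7), and from $x_n\in V_n$.

(iii): We have $P_{n+1}K_n=P_{n+1}H^*+\Delta_nE$, and $\Delta_n\to0$ pointwise. For every compact $C$, it follows that $\limsup_n\|\Delta_nE\|\le\|E-C\|$. ∎

The next lemma is the usual proximal gradient inequality [2], with the mismatch kept explicit. We set

$$c=\frac1\gamma-\|H\|^2-\kappa. \tag{10}$$

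**Lemma 3.4** *Let $W$ be a closed subspace and let $v\in\mathcal H$. Set $s=Hv-y$ and $p=\operatorname{prox}_{\gamma g}((1-\gamma\kappa)v-\gamma K_Ws)$. Then, for every $z\in\operatorname{dom}g$,*

$$F(p)\le F(z)+\frac{\|v-z\|^2-\|p-z\|^2}{2\gamma}-\frac c2\|p-v\|^2-\frac12\|H(v-z)\|^2-\langle Es\mid(\mathrm{Id}-P_W)(p-z)\rangle. \tag{11}$$

*Proof:* By (2) and (7),

$$g(p)-g(z)\le\big\langle (v-p)/\gamma-\nabla f(v)-(\mathrm{Id}-P_W)Es\ \big|\ p-z\big\rangle.$$

Expanding the quadratic function $f$ at $v$ gives

$$f(p)-f(z)\le\langle\nabla f(v)\mid p-z\rangle+\tfrac12\|H(p-v)\|^2+\tfrac\kappa2\|p-v\|^2-\tfrac12\|H(v-z)\|^2.$$

Add these inequalities, and use $\|H(p-v)\|\le\|H\|\|p-v\|$ and $2\langle v-p\mid p-z\rangle=\|v-z\|^2-\|p-z\|^2-\|p-v\|^2$. ∎

For nested subspaces, a step meets the mismatch only through its component in a new direction. These directions are mutually orthogonal, so Bessel's inequality controls the accumulated error.

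**Lemma 3.5** *Suppose that $\theta_n\equiv1$ and $c>\delta^2$. Let $j<l$ be such that $V_j\subset\dots\subset V_{l-1}$ are closed subspaces with $x_n\in V_n$ and $K_n=K_{V_n}$ for $j\le n<l$. Let $z\in\operatorname{dom}g$, $r=Hz-y$, and $D=\operatorname{dist}(z,V_j)$. Then*

$$\sum_{n=j+1}^{l}\big(F(x_n)-\Phi(z,D)\big)\le\frac{\|x_j-z\|^2-\|x_l-z\|^2}{2\gamma}+\frac{\big(\|(\mathrm{Id}-P_j)Er\|+\delta^2D\big)^2}{2(c-\delta^2)}. \tag{12}$$

*Proof:* The statement does not involve $V_l$, so we may take $V_l=V_{l-1}+\mathbb Rx_l$. Let $j\le n<l$ and $d=x_{n+1}-x_n$. Since $x_n\in V_n$ and $x_{n+1}\in V_{n+1}$,

$$w:=(\mathrm{Id}-P_n)(x_{n+1}-z)=\Delta_nd-(\mathrm{Id}-P_n)z.$$

As $r_n=r+H(x_n-z)$, we have

$$-\langle Er_n\mid w\rangle-\tfrac12\|H(x_n-z)\|^2\le-\langle Er\mid w\rangle+\tfrac{\delta^2}2\|w\|^2.$$

Moreover $\|(\mathrm{Id}-P_n)z\|\le D$, so that

$$-\langle Er\mid w\rangle\le\|\Delta_nEr\|\|d\|+\delta\|r\|D,\qquad \|w\|^2\le\|d\|^2+2\|\Delta_nz\|\|d\|+D^2.$$

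Set $\beta_n=\|\Delta_nEr\|+\delta^2\|\Delta_nz\|$. Inserting these bounds in (11) yields

$$F(x_{n+1})\le\Phi(z,D)+\frac{\|x_n-z\|^2-\|x_{n+1}-z\|^2}{2\gamma}+\beta_n\|d\|-\frac{c-\delta^2}2\|d\|^2.$$

The last two terms add up to at most $\beta_n^2/(2(c-\delta^2))$. The $\Delta_n$ project onto mutually orthogonal subspaces of $V_j^\perp$. The inequalities of Minkowski and Bessel thus give

$$\Big(\sum_{n=j}^{l-1}\beta_n^2\Big)^{1/2}\le\|(\mathrm{Id}-P_j)Er\|+\delta^2D.$$

Summing over $n$ proves (12). ∎

### 3.3. Limit problem

The limits obtained below will be minimizers of $\widetilde F$ that lie in $V$. We first compare such points with the solutions of the original problem.

**Proposition 3.6** *Under Assumption 3.1, let $\widetilde x\in V$ minimize $\widetilde F$ over $\mathcal H$.*

(i) *$\widetilde x$ minimizes $F$ over $V$.*

(ii) *For every $z\in\mathcal H$, $F(\widetilde x)\le\Phi(z,\operatorname{dist}(z,V))\le F_\delta(z)$.*

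(iii) *Let $\widehat x$ minimize $F$. Set $D=\operatorname{dist}(\widehat x,V)$ and $\omega=\|(\mathrm{Id}-P)E(H\widehat x-y)\|$. Then*

$$(\kappa+\nu)\|\widetilde x-\widehat x\|^2\le\omega D+\tfrac14\delta^2D^2. \tag{13}$$

*In particular, if $\kappa+\nu>\delta^2/4$, then $\|\widetilde x-\widehat x\|\le\omega/(\kappa+\nu-\delta^2/4)$.*

*Proof:* (i), (ii): We have $F(\widetilde x)=\widetilde F(\widetilde x)\le\widetilde F(z)$ and $\|\widetilde Hz-Hz\|\le\delta\operatorname{dist}(z,V)$.

(iii): Set $e=\widetilde x-\widehat x$. Since $\widetilde H\widetilde x=H\widetilde x$ and $\widetilde H^*=H^*+(\mathrm{Id}-P)E$, the two optimality conditions and the monotonicity of $\partial g-\nu\,\mathrm{Id}$ give

$$\|He\|^2+(\kappa+\nu)\|e\|^2\le\langle E(H\widetilde x-y)\mid(\mathrm{Id}-P)\widehat x\rangle\le\omega D+\delta\|He\|D.$$

Now $\delta\|He\|D\le\|He\|^2+\delta^2D^2/4$, which proves (13). The last claim follows from $D\le\|e\|$. ∎

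Item (iii) is the counterpart of [5, Theorem 3.11]. Here the error vanishes whenever $\widehat x\in V$ and $\kappa+\nu>0$, whatever the size of the mismatch.

### 3.4. Convergence results

**Theorem 3.7** *Suppose that Assumption 3.1 holds, that $\kappa+\nu>0$, and that*

$$\gamma\big((\|H\|+\delta_{\mathrm e})^2+\kappa\big)<2. \tag{14}$$

*Then $(x_n)$ converges strongly to the unique minimizer $\widetilde x$ of $\widetilde F$, and $\widetilde x\in V$. If $K-H^*$ is compact, (14) is the matched condition $\gamma(\|H\|^2+\kappa)<2$.*

*Proof:* The function $\widetilde F\in\Gamma_0(\mathcal H)$ is strongly convex, so it has a unique minimizer $\widetilde x$. Set

$$a_n=x_n-\widetilde x,\quad d_n=p_n-x_n,\quad \widetilde r=\widetilde H\widetilde x-y,\quad h_n=r_n-\widetilde r,\quad \sigma_n=\big(\kappa\|a_n\|^2+\|h_n\|^2\big)^{1/2}.$$

By Lemma 3.3(i), $h_n=\widetilde Ha_n$. Also, $d_n=(x_{n+1}-x_n)/\theta_n\in V_{n+1}$. By Lemma 3.3(ii), the vector $v_n=\kappa a_n+K_nr_n-\widetilde H^*\widetilde r$ has the two expressions

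$$v_n=\kappa a_n+\widetilde H^*h_n+Q_nEr_n=\kappa a_n+K_nh_n+Q_nE\widetilde r. \tag{15}$$

We have $-d_n/\gamma-\kappa x_n-K_nr_n\in\partial g(p_n)$ and $-\kappa\widetilde x-\widetilde H^*\widetilde r\in\partial g(\widetilde x)$. Hence

$$\langle d_n+\gamma v_n\mid a_n+d_n\rangle\le-\gamma\nu\|p_n-\widetilde x\|^2.$$

Combine this with $\|p_n-\widetilde x\|^2=\|a_n\|^2+2\langle d_n\mid a_n+d_n\rangle-\|d_n\|^2$, and then use $d_n\in V_{n+1}$:

$$\begin{aligned}(1+2\gamma\nu)\|p_n-\widetilde x\|^2&\le\|a_n\|^2-2\gamma\langle v_n\mid a_n\rangle-2\gamma\langle v_n\mid d_n\rangle-\|d_n\|^2\\&\le\|a_n\|^2-2\gamma\langle v_n\mid a_n\rangle+\gamma^2\|P_{n+1}v_n\|^2.\end{aligned} \tag{16}$$

The key point is that $Q_na_n=-Q_n\widetilde x$, which tends to $0$ regardless of the behavior of $(x_n)$. The first expression in (15) gives

$$\langle v_n\mid a_n\rangle=\sigma_n^2-\langle Er_n\mid Q_n\widetilde x\rangle\ge\sigma_n^2-\delta\|Q_n\widetilde x\|\big(\|\widetilde r\|+\sigma_n\big). \tag{17}$$

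With $\Lambda_n=\|P_{n+1}K_n\|$, the second expression and the Cauchy–Schwarz inequality give

$$\|P_{n+1}v_n\|\le\big(\Lambda_n^2+\kappa\big)^{1/2}\sigma_n+\|Q_nE\widetilde r\|. \tag{18}$$

Since $(\Lambda_n)$ is bounded and $Q_n\to0$ pointwise, (16)–(18) provide nonnegative numbers $\varepsilon_n\to0$ such that

$$(1+2\gamma\nu)\|p_n-\widetilde x\|^2\le\|a_n\|^2-\gamma\big(2-\gamma(\Lambda_n^2+\kappa)\big)\sigma_n^2+\varepsilon_n(1+\sigma_n).$$

By (14) and Lemma 3.3(iii), there exists $\alpha>0$ with $\alpha\kappa<1$ such that $\gamma(2-\gamma(\Lambda_n^2+\kappa))\ge2\alpha$ for all large $n$. Using $\varepsilon_n\sigma_n\le\alpha\sigma_n^2+\varepsilon_n^2/(4\alpha)$ and $\sigma_n^2\ge\kappa\|a_n\|^2$, we obtain for such $n$

$$\|p_n-\widetilde x\|^2\le\rho\|a_n\|^2+\varepsilon_n',\qquad \rho=\frac{1-\alpha\kappa}{1+2\gamma\nu}<1,\qquad \varepsilon_n'=\varepsilon_n+\frac{\varepsilon_n^2}{4\alpha}.$$

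By convexity of the squared norm,

$$\|a_{n+1}\|^2\le\big(1-\underline\theta(1-\rho)\big)\|a_n\|^2+\varepsilon_n'.$$

Therefore $a_n\to0$. Since $V$ is closed, $\widetilde x\in V$. ∎

**Remark 3.8**

(i) The theorem extends to a fidelity term $\varphi(Hx)$, where $\varphi$ is convex with a $1$-Lipschitz gradient, such as a Huber loss. Take $r_n=\nabla\varphi(Hx_n)$ and $\widetilde r=\nabla\varphi(\widetilde H\widetilde x)$. The Baillon–Haddad theorem [1] gives $\langle h_n\mid\widetilde Ha_n\rangle\ge\|h_n\|^2$, so the equality in (17) becomes "$\ge$". The rest of the proof is unchanged.

(ii) If $\mathcal H$ is separable, one may also insert the vectors of an orthonormal basis into the subspaces, one at a time and as rarely as desired. Each costs one evaluation of $H$. Then $V=\mathcal H$, and the limit is the minimizer of $F$.

We now drop strong convexity and assume instead that

$$\theta_n\equiv1\qquad\text{and}\qquad\gamma\big(\|H\|^2+\delta^2+\kappa\big)<1. \tag{19}$$

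The second condition means that $c>\delta^2$. We set $\tau=\delta^2/(c-\delta^2)$.

**Theorem 3.9** *Suppose that Assumption 3.1 and (19) hold, and that $g$ is bounded below.*

(i) *$F(x_n)\to\inf\widetilde F$, and $(Hx_n)$ converges strongly.*

(ii) *Every weak sequential cluster point of $(x_n)$ lies in $V$ and minimizes $\widetilde F$.*

(iii) *If $g$ is coercive and $V$ is finite dimensional, then $(x_n)$ converges strongly to such a point.*

*Proof:* (i): Replace $H$ by $\widetilde H$ and $V_n$ by $V_n\oplus V^\perp$. Then $E$ becomes $PE$ and $\mathrm{Id}-P_n$ becomes $Q_n$. By Lemma 3.3, the operators $K_n$ and the iterates are unchanged.

In the proofs of Lemmas 3.4 and 3.5, $\delta$ is used only as an upper bound on the mismatch, and $\|H\|$ only to bound the image of $x_{n+1}-x_n\in V$. Thus (12) holds after the replacement, with the same $c$ and $\delta$ and with $D=\|Q_jz\|$. We use this version.

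Set $\phi_n=F(x_n)-\inf\widetilde F$, which is finite and nonnegative for $n\ge1$. Divide (12) by $l-j$, let $l\to\infty$, and then let $j\to\infty$. This gives $\liminf_nF(x_n)\le\widetilde F(z)$ for every $z\in\operatorname{dom}g$. Hence $\liminf_n\phi_n=0$.

Evaluating $\widetilde F$ at $(x_n+x_k)/2$ yields $\|r_n-r_k\|^2\le4(\phi_n+\phi_k)$. Along a subsequence on which $\phi_k\to0$, the residuals therefore converge to some $r_\infty$, and

$$(\forall n\ge1)\qquad\|r_n-r_\infty\|^2\le4\phi_n. \tag{20}$$

To reach the last iterate, we compare it with an earlier one, as in [18]. Let $\varepsilon>0$. For large $n$, let $j=j(n)$ be the largest index in $\{1,\dots,n\}$ with $\phi_j\le\varepsilon$. Then $j(n)\to\infty$. If $j<n$, apply (12) with $z=x_j$ and $l=n$:

$$\sum_{k=j+1}^n(\phi_k-\phi_j)\le\frac{\|Q_jEr_j\|^2}{2(c-\delta^2)}.$$

All terms of the sum are positive. By (20), whether $j<n$ or $j=n$,

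$$\phi_n\le\varepsilon+\frac{\big(2\delta\sqrt\varepsilon+\|Q_jEr_\infty\|\big)^2}{2(c-\delta^2)}.$$

Thus $\limsup_n\phi_n\le(1+2\tau)\varepsilon$. It follows that $\phi_n\to0$ and, by (20), that $r_n\to r_\infty$.

(ii): The subspace $V$ is weakly closed, $\widetilde F$ is weakly lower-semicontinuous, and $\widetilde F(x_n)=F(x_n)$.

(iii): For large $n$, $V_n=V$ and $K_n=\widetilde H^*$. From then on, (4) is the matched PGA for $\widetilde F$, which has a minimizer by coercivity. Moreover,

$$\|\widetilde H\|^2+\kappa\le2(\|H\|^2+\delta^2)+\kappa<2/\gamma.$$

The iterates converge weakly by [7], and hence strongly in the finite-dimensional space $V$. ∎

### 3.5. Accuracy after finitely many iterations

For $m\in\{1,2,\dots\}$, the *algorithm with memory $m$* uses $K_n=K_{V_n}$ with

$$V_n=\operatorname{span}\{x_k : m\lfloor n/m\rfloor\le k\le n\}.$$

The value $m=\infty$ stands for (9), with the convention $\lceil n/\infty\rceil=1$.

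**Theorem 3.10** *Suppose that (19) holds. Let $(x_n)$ be generated with memory $m$, and set $\overline x_n=\frac1n\sum_{k=1}^nx_k$. Then, for every $n\ge1$ and $z\in\operatorname{dom}g$,*

$$F(\overline x_n)\le F_\delta(z)+\frac{\|x_0-z\|^2}{2\gamma n}+\frac{\tau\lceil n/m\rceil}{2n}\big(\|Hz-y\|+\delta\|z\|\big)^2. \tag{21}$$

*Proof:* Apply Lemma 3.5 on each of the $\lceil n/m\rceil$ blocks between restarts. On each block $D\le\|z\|$. Hence $\Phi(z,D)\le F_\delta(z)$, and the last term of (12) is at most $\frac\tau2(\|Hz-y\|+\delta\|z\|)^2$. The distances to $z$ telescope across the blocks. Divide by $n$ and use the convexity of $F$. ∎

For $m=1$, no past iterate is stored. By (8), the method is then the ordinary mismatched PGA in which, when $x_n\ne0$, the parameter $\kappa$ is replaced by

$$\kappa+\frac{\langle Hx_n\mid r_n\rangle-\langle x_n\mid Kr_n\rangle}{\|x_n\|^2}.$$

Now take $m=\infty$ and $x_0=0$. If $F$ has a minimizer $\widehat x$ with $\|\widehat x\|\le R$ and $\|H\widehat x-y\|\le B$, then

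$$F(\overline x_n)-F(\widehat x)\le\delta RB+\tfrac12\delta^2R^2+\frac1{2n}\Big(\frac{R^2}\gamma+\tau(B+\delta R)^2\Big). \tag{22}$$

The algorithm uses neither $R$ nor $B$, and it needs only an upper bound on $\delta$ to choose its step-size. The constant term in (22) cannot be improved. The proof hides a direction from the queries, as in the lower bounds for transpose-free computation in [13]; see also [8].

**Proposition 3.11** *Let $0<\delta\le M$, $R>0$, $B\ge0$, $n\in\mathbb N$, and $\kappa=0$. Suppose that $\dim\mathcal H\ge n+3$ and $\dim\mathcal G\ge2$. Consider a deterministic method that knows these parameters, has full access to $K$, $y$ and $g$, evaluates $H$ at no more than $n$ adaptively chosen points, and returns a point $x$. There is an instance with $\|H\|=M$ and $\|K-H^*\|=\delta$, having a minimizer $\widehat x$ with $\|\widehat x\|=R$ and $\|H\widehat x-y\|=B$, for which*

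$$F(x)-F(\widehat x)\ge\delta RB+\tfrac12\delta^2R^2.$$

*Proof:* Take a unit vector $e_0\in\mathcal H$ and orthonormal vectors $u_0,u\in\mathcal G$. Let $K=M\langle u_0\mid\cdot\rangle e_0$, let $y=(B+\delta R)u$, and let $g$ be the indicator function of the closed ball of center $0$ and radius $R$.

Run the method, answering its queries with $K^*$. Choose a unit vector $e$ orthogonal to $e_0$, to the queries, and to the output $x$. Set $H=K^*+\delta\langle e\mid\cdot\rangle u$. The norms of $H$ and $K-H^*$ are as required. Since $H$ gives the same answers as $K^*$, the output is still $x$.

Every $z$ in the ball satisfies $|\langle Hz-y\mid u\rangle|\ge B$, so $\widehat x=Re$ is a minimizer and $F(\widehat x)=B^2/2$. On the other hand, $\langle Hx\mid u\rangle=0$, so that $F(x)\ge(B+\delta R)^2/2$. ∎

### 3.6. Further variants with bounded memory

A correction of rank two suffices to use the acceleration of [2] over a horizon of length $c/\delta^2$. Let $t_0=1$, $t_{n+1}=(1+\sqrt{1+4t_n^2})/2$, and $v_0=x_{-1}=x_0$. With $W_n=\operatorname{span}\{x_{n-1},x_n\}$, iterate

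$$x_{n+1}=\operatorname{prox}_{\gamma g}\big((1-\gamma\kappa)v_n-\gamma K_{W_n}(Hv_n-y)\big),\qquad v_{n+1}=x_{n+1}+\frac{t_n-1}{t_{n+1}}(x_{n+1}-x_n). \tag{23}$$

**Proposition 3.12** *Let $n\ge1$ satisfy $n\delta^2<c$. Then, for every $z\in\operatorname{dom}g$, the iterates (23) satisfy*

$$F(x_n)\le F_\delta(z)+\frac{2\|x_0-z\|^2}{\gamma(n+1)^2}+\frac{n\delta^2}{2(c-n\delta^2)}\big(\|Hz-y\|+\delta\|z\|\big)^2.$$

*Proof:* Set $t_{-1}=0$, so that $t_k^2-t_k=t_{k-1}^2$ and $(k+2)/2\le t_k\le k+1$ for $k\ge0$. Let $u_k=t_kv_k-(t_k-1)x_k$. By (23), $u_{k+1}=t_kx_{k+1}-(t_k-1)x_k$.

Fix $k<n$, and set $d=x_{k+1}-v_k$ and $s=Hv_k-y$. Add (11) at the comparison point $x_k$, with weight $t_k^2-t_k$, to (11) at $z$, with weight $t_k$. For $k=0$, terms of weight zero are omitted. The function $\|v_k-\cdot\|^2-\|x_{k+1}-\cdot\|^2$ is affine, and $x_k,v_k\in W_k$. Therefore

$$\begin{aligned}t_k^2F(x_{k+1})-t_{k-1}^2F(x_k)\le{}&\frac{\|u_k-z\|^2-\|u_{k+1}-z\|^2}{2\gamma}-\frac c2\|t_kd\|^2\\&+t_k\Big(F(z)-\tfrac12\|H(v_k-z)\|^2-\langle Es\mid(\mathrm{Id}-P_{W_k})(t_kd-z)\rangle\Big).\end{aligned}$$

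Let $\xi=\|t_kd\|$ and $\sigma=\|Hz-y\|+\delta\|z\|$. By (6), the last bracket is at most

$$\Phi(z,\|z\|+\xi)=F_\delta(z)+\delta\sigma\xi+\tfrac12\delta^2\xi^2.$$

Since $t_k\le n$,

$$t_k\big(\delta\sigma\xi+\tfrac12\delta^2\xi^2\big)-\tfrac c2\xi^2\le\frac{t_k^2\delta^2\sigma^2}{2(c-t_k\delta^2)}\le t_k\,\frac{n\delta^2\sigma^2}{2(c-n\delta^2)}.$$

Sum over $k<n$ and divide by $\sum_{k<n}t_k=t_{n-1}^2\ge(n+1)^2/4$. ∎

With bounded memory, Theorem 3.10 and Proposition 3.12 control only objective values. To obtain convergent iterates, we store a direction only when it fails a dot-product test. Fix $\eta\in\,]0,1[$, and say that $(u,s)\in\mathcal H\times\mathcal G$ *fails for $W$* if

$$\langle Hu\mid s\rangle-\langle u\mid K_Ws\rangle>\frac\eta2\big(\kappa\|u\|^2+\|s\|^2\big). \tag{24}$$

The *selective algorithm* is (4) with $\theta_n\equiv1$, $K_n=K_{V_n}$, $V_0=\{0\}$ and, for $n\ge1$,

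$$V_n=\begin{cases}V_{n-1}+\mathbb R(x_n-x_{n-1})&\text{if }(x_n-x_{n-1},\,r_n-r_{n-1})\text{ fails for }V_{n-1},\\ V_{n-1}+\mathbb Rx_n&\text{if it does not, but }(x_n,r_n)\text{ does},\\ V_{n-1}&\text{otherwise.}\end{cases}$$

By linearity, the tests require no additional evaluation of $H$ or $K$.

**Theorem 3.13** *Suppose that $\kappa>0$ and that $E$ is compact, with singular values $s_1(E)\ge s_2(E)\ge\cdots$, completed by zeros if necessary. Set $\Lambda=(\|H\|+\delta)^2+\kappa$, assume that $\gamma\Lambda<2-\eta$, and define*

$$m_*=\max\Big\{m\in\mathbb N : \sum_{k=1}^ms_k(E)^2\ge m\eta^2\kappa\Big\},\qquad \rho=\sqrt{1-\gamma\kappa(2-\eta-\gamma\Lambda)}<1.$$

*The selective algorithm has the following properties.*

(i) *$\dim V_n\le m_*<+\infty$ for every $n$. If $E$ is Hilbert–Schmidt, then $m_*\le\|E\|_{\mathrm{HS}}^2/(\eta^2\kappa)$.*

(ii) *$\|x_{n+1}-x_n\|\le\rho\|x_n-x_{n-1}\|$ for all but at most $m_*$ indices $n\ge1$. Hence $(x_n)$ converges R-linearly to some $x^\dagger$.*

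(iii) *$(1-\eta)f(x^\dagger)+g(x^\dagger)\le\inf F_\delta$. If $g\ge0$, then $F(x^\dagger)\le(1-\eta)^{-1}\inf F_\delta$.*

*Proof:* (i): The number $m_*$ is finite because $s_k(E)\to0$. The left side of (24) equals $-\langle(\mathrm{Id}-P_W)u\mid Es\rangle$, and the right side is at least $\eta\sqrt\kappa\|u\|\|s\|$. A failure thus implies that $u\notin W$, and that the new unit basis vector $q$ satisfies $\|E^*q\|>\eta\sqrt\kappa$. After $m$ enlargements, Ky Fan's maximum principle gives

$$m\eta^2\kappa\le\sum_{i=1}^m\|E^*q_i\|^2\le\sum_{k=1}^ms_k(E)^2.$$

Hence $m\le m_*$. The Hilbert–Schmidt bound follows from the definition of $m_*$.

(ii): Suppose that $V_n=V_{n-1}$. Set $d=x_n-x_{n-1}$ and $\sigma^2=\kappa\|d\|^2+\|Hd\|^2$. Since $(d,Hd)$ does not fail,

$$\langle d\mid\kappa d+K_nHd\rangle\ge(1-\eta/2)\sigma^2.$$

Since $\|K_n\|\le\|H\|+\delta$, we also have $\|\kappa d+K_nHd\|^2\le\Lambda\sigma^2$. As $K_n=K_{n-1}$ and the proximity operator is nonexpansive,

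$$\|x_{n+1}-x_n\|^2\le\|d-\gamma(\kappa d+K_nHd)\|^2\le\|d\|^2-\gamma(2-\eta-\gamma\Lambda)\sigma^2\le\rho^2\|d\|^2.$$

(iii): Let $W$ be the final subspace and let $s=Hx^\dagger-y$. By continuity, $x^\dagger$ is a fixed point of the iteration with $K_W$, and $(x^\dagger,s)$ does not fail for $W$. The latter means that $-\langle Es\mid(\mathrm{Id}-P_W)x^\dagger\rangle\le\eta f(x^\dagger)$. Lemma 3.4 with $v=p=x^\dagger$ gives, for $z\in\operatorname{dom}g$,

$$F(x^\dagger)\le\eta f(x^\dagger)+F(z)+\delta\|s\|\|z\|-\tfrac12\|H(x^\dagger-z)\|^2.$$

We conclude by (6). ∎

## 4. Examples

### 4.1. Example 1: Sparse reconstruction without a quadratic penalty

The first experiment of [5] uses the $\ell^1$ norm in an orthonormal wavelet basis. For this penalty, the refined algorithm converges even when $\kappa=0$, and it stores only finitely many vectors.

**Corollary 4.1** *Let $(e_k)$ be an orthonormal basis of $\mathcal H$, let $\lambda>0$, and let $g=\lambda\sum_k|\langle\cdot\mid e_k\rangle|$. For every bounded $K$ and every $\kappa\ge0$, run (4) and (9) under condition (19). Then $V$ is finite dimensional, and $(x_n)$ converges strongly to a minimizer of $\widetilde F$ lying in $V$.*

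*Proof:* We adapt the finite-support argument for iterative thresholding [3]. By Theorem 3.9(i) and Lemma 3.3(ii), $(K_nr_n)$ converges strongly to some $u$. The set $J=\{k : |\langle u\mid e_k\rangle|>\lambda/2\}$ is finite. Choose $n_0\ge1$ such that $\|K_nr_n-u\|\le\lambda/2$ for $n\ge n_0$.

The operator $\operatorname{prox}_{\gamma g}$ is soft thresholding at level $\gamma\lambda$, so $x_{n_0}$ has finite support. For $n\ge n_0$ and $k\notin J$, we have $|\langle K_nr_n\mid e_k\rangle|\le\lambda$. Hence $\langle x_n\mid e_k\rangle=0$ implies $\langle x_{n+1}\mid e_k\rangle=0$. All later iterates are thus supported in the union of $J$ and the support of $x_{n_0}$. So $V$ is finite dimensional, and Theorem 3.9(iii) applies. ∎

### 4.2. Example 2: Convergence although every $K_n$ is unstable

Let $\mathcal H=\mathcal G=\ell^2(\mathbb N)$, and let $S\colon e_k\mapsto e_{k+1}$ be the shift. Take $H=\mathrm{Id}$ and $K=\mathrm{Id}-\delta S$, with $\kappa>0$ and $\delta>1+\kappa$. Let $g=0$, $y=0$, $x_0=e_0$, and $\theta_n\equiv1$.

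Without refinement, $x_n$ has at most $n+1$ nonzero coordinates, and their sum is $(1+\gamma(\delta-1-\kappa))^n$. Hence $\|x_n\|\to\infty$ for every $\gamma>0$.

With refinement, induction gives $V_n=\operatorname{span}\{e_0,\dots,e_n\}$ and

$$x_{n+1}=(1-\gamma-\gamma\kappa)x_n+\gamma\delta\langle x_n\mid e_n\rangle e_{n+1},\qquad\langle x_n\mid e_n\rangle=(\gamma\delta)^n.$$

By Theorem 3.7, $x_n\to0$ if $\gamma((1+\delta)^2+\kappa)<2$. Yet $K_n=K$ on the invariant subspace $V_n^\perp$, so freezing any $K_n$ gives an iteration that diverges from $e_{n+1}$. Moreover, $\|K_{n+1}-K_n\|=\delta$ for every $n$. Convergence here is therefore not a consequence of eventual cocoercivity or of summable perturbations.

Finally, the refined iterates are unbounded when $\gamma>1/\delta$, and $1/\delta<2/(1+\kappa)$. Thus some restriction beyond the matched step-size condition is needed for noncompact mismatches.

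### 4.3. Example 3: A limit problem without a solution

Let $A\in\mathcal B(\mathcal G,\mathcal G)$ have dense range, and let $y\notin\operatorname{ran}A$ be a unit vector. On $\mathcal H=\mathcal G\times\mathbb R$, take $H(u,t)=Au+\delta ty$ and $Ks=(A^*s,0)$, where $\delta>0$. Let $g=0$, $\kappa=0$ and $x_0=0$, and assume (19).

The refined iterates remain in $\mathcal G\times\{0\}$, and $\widetilde F(u,t)=\frac12\|Au-y\|^2$ has no minimizer. By Theorem 3.9(ii), $\|x_n\|\to\infty$, although $(0,1/\delta)$ minimizes $F$. Convergence of the iterates thus requires some assumption on the penalty.

## 5. Conclusion

The projections computed by PGA carry enough information to stabilize it for any bounded backprojector, provided that the step-size is suitably bounded and the penalty is strongly convex or is an $\ell^1$ norm in an orthonormal basis. The regularization no longer has to compensate for the mismatch, and the limit is again the solution of a minimization problem. The remaining objective gap is, in the worst case, the smallest that a deterministic method can guarantee without the adjoint.

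The price is storage, which Theorems 3.10 and 3.13 trade against accuracy. Our analysis assumes exact arithmetic, and the number of directions needed on tomographic data remains to be measured. We do not know the exact step-size threshold for noncompact mismatches, nor whether the iterates converge weakly for every coercive penalty when $\kappa+\nu=0$.
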